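\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\lev}{\lambda^{\mathrm{lev}}}
\newcommand{\dec}{\lambda^{\mathrm{dec}}}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\title[Laguerre Moments by Sturm Comparison]{Dimension and Shape
Monotonicity of Laguerre Unitary Moments: A Short Proof by Sturm Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For $s>0$ and $\lambda\ge0$, let $C_{s,\lambda}(N)$ be the expected trace of
the $s$th power of a Laguerre unitary matrix of size $N$ and shape $\lambda$,
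divided by $N^{s+1}$.  Hutn\'ik found the sign of the decrement
$C_{s,\lambda}(N)-C_{s,\lambda}(N+1)$ at $\lambda=0$, proved that the
decrement is strictly increasing in $\lambda$, and identified the critical
scales of shrinking shapes.  We give a short proof of these theorems.  It
takes the known moment recurrence and the Marchenko--Pastur limit as inputs,
and compares the moment sequence with three others: the moments at another
shape, $N^{s+1}$, and $(N+\lambda/2)^{s+1}$.  The first two comparisons give
the finite-dimensional results with no correlation inequality.  The third
gives expansions, uniform for bounded $\lambda$, from which the critical
scales and the second-order transition for $1<s<2$ follow by substitution.
For $1<s<2$ we also improve the lower bound on the shape derivative and show
that the level crossing precedes the decrement crossing in every dimension.
\end{abstract}

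\maketitle

\section{Introduction}

\subsection{The model and the two inputs}
Let $\lambda\ge0$ be real, and let $x_1,\dots,x_N>0$ have joint density
proportional to
\[
 \prod_{i=1}^N x_i^\lambda\e^{-x_i}\prod_{i<j}(x_j-x_i)^2 .
\]
These are the eigenvalues of the Laguerre unitary ensemble of size $N$ and
shape $\lambda$.  We fix $s>0$, omit it from most of the notation, and put
\[
 Q_\lambda(N):=\E\sum_{i=1}^Nx_i^s,\qquad
 C_\lambda(N):=\frac{Q_\lambda(N)}{N^{s+1}},\qquad
 \Gamma_{N,\lambda}:=C_\lambda(N)-C_\lambda(N+1).
\]
We call $\Gamma_{N,\lambda}$ the \emph{decrement} and $C_\lambda(N)$ the
\emph{level}.  Throughout, $c:=s(s+1)$ and
$\Delta^2f(k):=f(k+1)-2f(k)+f(k-1)$.

We use two published facts about the ensemble, valid for all real $s>0$ and
$\lambda\ge0$.  The first is the recurrence of Cunden, Mezzadri, O'Connell and
Simm \cite[Theorem~4.4 and the remark after it]{CMOS}:
\begin{equation}\label{eq:rec}
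 \Delta^2Q_\lambda(k)=\frac{c\,Q_\lambda(k)}{k(k+\lambda)}\quad(k\ge1),
 \qquad Q_\lambda(0):=0 .
\end{equation}
Since $Q_\lambda(1)=\Gamma(\lambda+s+1)/\Gamma(\lambda+1)$, it shows in
particular that each $Q_\lambda(N)$ is smooth in $\lambda$.  The second is the
Marchenko--Pastur law for moments \cite{MP,CMOS}: for fixed $\lambda$,
\begin{equation}\label{eq:MP}
 \lim_{N\to\infty}C_\lambda(N)=m_s
 :=\frac{4^s\Gamma(s+1/2)}{\sqrt\pi\,\Gamma(s+2)} .
\end{equation}
(For integer $s$ and real $\lambda$ this can be read from the terminating
series \cite[(4.11)]{CMOS}.  The method of moments and uniform integrability
extend it to all $s>0$.)

\subsection{Earlier work and the finite-dimensional theorem}
Bandeira, Kennedy and Singer \cite[Conjecture~8]{BKS} conjectured that
$\Gamma_{N,0}>0$ when $s=1/2$.  Building on a relation of Abreu \cite{Abreu},
Hutn\'ik proved this in the first version of \cite{Hutnik}.  The revised
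version, to which all our references point, starts from \eqref{eq:rec} and
\eqref{eq:MP} and covers every moment order.  Its finite-dimensional results
\cite[Theorems~2.5 and~3.1]{Hutnik} state that, for all $N\ge1$,
\begin{gather}
 \Gamma_{N,0}\ \text{has the sign of}\ (s-1)(s-2),\label{eq:intro-sign}\\
 \partial_\lambda\Gamma_{N,\lambda}>0\qquad(s>0,\ \lambda\ge0).
 \label{eq:intro-shape}
\end{gather}
Baslingker and Dan \cite{BD} also prove \eqref{eq:intro-sign}, by a short
convexity argument.  Abreu and Patil \cite{AP} give sharp bounds and complete
expansions at $(s,\lambda)=(1/2,0)$.  Neither paper treats
\eqref{eq:intro-shape}.

The harder statement is \eqref{eq:intro-shape}.  Its proof in \cite{Hutnik}
shows that the ordered eigenvalue density is multivariate totally positive,
applies the Karlin--Rinott association theorem \cite{KR}, bounds a logarithmic
derivative by induction, and, for $1<s<2$, estimates a binomial series and
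the coefficients of a quadratic polynomial.  Here the first three steps are
replaced by one observation: for $\lambda>\mu\ge0$, the ratio
$Q_\lambda(N)/Q_\mu(N)$ decreases to $1$ as $N$ grows.  The last step is
replaced by the inequality $(1+y)^{s-1}\ge1+\min(y,0)$, valid for $1<s<2$ and
$y\ge-1$.

\subsection{Critical scales and the convex transition}
A shape $\lambda_N\to0$ enters the leading finite-size correction at the scale
$N^{-2s}$ if $s<1/2$, $(\log N)/N$ if $s=1/2$, and $1/N$ if $s>1/2$
\cite[Theorem~4.2]{Hutnik}.  For $1<s<2$, both $C_\lambda(N)-m_s$ and
$\Gamma_{N,\lambda}$ vanish at exactly one shape, and these shapes satisfy
\[
 \lev_N=\frac{\tau_s^*}{2N}+o(N^{-2}),\qquad
 \dec_N=\frac{\tau_s^*}{N}-\frac{\tau_s^*}{2N^2}+o(N^{-2}),
\]
where $\tau_s^*=s(s-1)(2-s)/(6(2s-1))$.  In \cite{Hutnik} the critical scales,
the second-order transition and a two-term expansion at $s=1/2$ are three
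separate calculations.  We obtain all of them from Theorem~\ref{thm:expansion}.
For $1<s<2$ we also show that $\lev_N<\dec_N$ for every $N\ge1$, which is
proved in \cite{Hutnik} for large $N$.

\subsection{Proof strategy and organization}
Our only tool is the discrete Green identity behind Sturm's comparison theorem;
see \cite{Teschl}.  Several of its uses here have precedents.  The comparison
with $N^{s+1}$ is the two-source formula \cite[Proposition~2.1]{Hutnik} in
other notation.  Abreu and Patil \cite[Section~4]{AP} carry it out at
$(s,\lambda)=(1/2,0)$ with the triangular weight and Jensen's inequality that
we use, and Jensen's inequality is also the method of \cite{BD}.  We therefore
claim nothing new for \eqref{eq:intro-sign}.  The upper bound on the
logarithmic derivative in Lemma~\ref{lem:shape} is in
\cite[Lemma~2.4]{Hutnik}.  The shifted dimension $N+\lambda/2$ is known to
remove the first correction at the hard edge \cite{Bornemann,FT}.

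The savings come from getting both derivative bounds out of one comparison,
from the estimate in Theorem~\ref{thm:main}, and from applying the shift to
the recurrence.  Unlike \cite{Hutnik}, we already use \eqref{eq:MP} to prove
that the moments increase with the shape.

Section~\ref{sec:comparison} proves \eqref{eq:intro-shape}, and
Section~\ref{sec:square} proves \eqref{eq:intro-sign}.
Section~\ref{sec:critical} treats the asymptotics and the crossings, and
Section~\ref{sec:half} records the case $s=1/2$.

\section{The recurrence and two comparisons}\label{sec:comparison}

\subsection{The comparison identity}

\begin{lemma}[Green's identity]\label{lem:green}
Let $g(0)=0$ and $g(k)>0$ for $k\ge1$.  For $\lambda\ge0$ and $N\ge1$,
\begin{multline*}
 \frac{Q_\lambda(N)}{g(N)}-\frac{Q_\lambda(N+1)}{g(N+1)}\\
 =\frac1{g(N)g(N+1)}\sum_{k=1}^NQ_\lambda(k)g(k)
 \left(\frac{\Delta^2g(k)}{g(k)}-\frac{c}{k(k+\lambda)}\right).
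\end{multline*}
\end{lemma}

\begin{proof}
Put $W(k)=Q_\lambda(k)g(k+1)-Q_\lambda(k+1)g(k)$.  Then $W(0)=0$ and
\[
 W(k)-W(k-1)=Q_\lambda(k)\Delta^2g(k)-g(k)\Delta^2Q_\lambda(k).
\]
Insert \eqref{eq:rec}, sum over $k\le N$, and divide by $g(N)g(N+1)$.
\end{proof}

\subsection{Comparison with another shape}

Write $h_N(\lambda):=\partial_\lambda\log C_\lambda(N)$, and let $\psi$ be the
digamma function.

\begin{lemma}[Shape dependence of the moment]\label{lem:shape}
For $s>0$ and $N\ge1$, the level $C_\lambda(N)$ is strictly increasing in
$\lambda\ge0$, and
\[
 0\le h_N(\lambda)\le h_1(\lambda)=\psi(\lambda+s+1)-\psi(\lambda+1).
\]
In particular, $h_N(\lambda)\le2/(\lambda+1)$ if $s\le2$.
\end{lemma}

\begin{proof}
Let $0\le\mu<\lambda$ and take $g=Q_\mu$ in Lemma~\ref{lem:green}.  Every
bracket equals $\frac{c}{k(k+\mu)}-\frac{c}{k(k+\lambda)}>0$.  Hence
$Q_\lambda(N)/Q_\mu(N)$ is strictly decreasing in $N$.  Its limit is $1$ by
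\eqref{eq:MP}, so
\[
 1<\frac{C_\lambda(N)}{C_\mu(N)}\le\frac{C_\lambda(1)}{C_\mu(1)} .
\]
Take logarithms, divide by $\lambda-\mu$, and let $\lambda\downarrow\mu$.
This gives $0\le h_N\le h_1$.  If $s\le2$, then
$h_1(\lambda)\le\psi(\lambda+3)-\psi(\lambda+1)
=\frac1{\lambda+1}+\frac1{\lambda+2}$.
\end{proof}

\subsection{Comparison with the power}

The weight $1-|t|$ on $[-1,1]$ is a probability density with mean $0$ and
variance $1/6$.  Define
\[
 \theta(x):=\int_{-1}^1(1-|t|)(1+xt)^{s-1}\dd t,\qquad 0\le x\le1 .
\]
Taylor's formula with integral remainder gives
\begin{equation}\label{eq:taylor}
 (y+1)^{s+1}-2y^{s+1}+(y-1)^{s+1}=c\,y^{s-1}\theta(1/y),\qquad y\ge1 .
\end{equation}
Thus Lemma~\ref{lem:green} with $g(k)=k^{s+1}$ reads
\begin{equation}\label{eq:exact}
 \Gamma_{N,\lambda}=\frac{c}{[N(N+1)]^{s+1}}\sum_{k=1}^Nk^{2s}C_\lambda(k)
 \left(\theta(1/k)-\frac{k}{k+\lambda}\right).
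\end{equation}
The function $y\mapsto y^{s-1}$ is strictly convex, affine, or strictly concave
according as $(s-1)(s-2)$ is positive, zero, or negative.  By Jensen's
inequality,
\begin{equation}\label{eq:jensen}
 \theta(x)-1\ \text{has the sign of}\ (s-1)(s-2),\qquad 0<x\le1 .
\end{equation}

\subsection{The shape derivative of the decrement}

\begin{theorem}[The decrement increases with the shape]\label{thm:main}
Let $\kappa_s=2/3$ for $1<s<2$, and $\kappa_s=1$ for all other $s>0$.  For
every $N\ge1$ and $\lambda\ge0$,
\begin{equation}\label{eq:main}
 \partial_\lambda\Gamma_{N,\lambda}\ge
 \frac{\kappa_s\,s(s+1)}{[N(N+1)]^{s+1}}
 \sum_{k=1}^N\frac{k^{2s+1}}{(k+\lambda)^2}\,C_\lambda(k)>0 .
\end{equation}
\end{theorem}

\begin{proof}
Differentiating \eqref{eq:exact} replaces its $k$th bracket by
\[
 \frac{k}{(k+\lambda)^2}+R_k,\qquad
 R_k:=h_k(\lambda)\left(\theta(1/k)-\frac{k}{k+\lambda}\right).
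\]
If $s\notin(1,2)$, then $R_k\ge0$ by Lemma~\ref{lem:shape} and
\eqref{eq:jensen}, and we are done.

Let $1<s<2$.  Since $(1+y)^{s-1}\ge1+\min(y,0)$ for $y\ge-1$, we have
$\theta(x)\ge1-x\int_0^1t(1-t)\dd t=1-x/6$.  As $\theta>0$, it follows that
\[
 \theta(1/k)-\frac{k}{k+\lambda}
 \ge\frac{k}{k+\lambda}\bigl(\theta(1/k)-1\bigr)\ge-\frac1{6(k+\lambda)} .
\]
By Lemma~\ref{lem:shape}, $0\le h_k(\lambda)\le2/(1+\lambda)\le2k/(k+\lambda)$.
Therefore $R_k\ge-\frac13k/(k+\lambda)^2$, which proves \eqref{eq:main}.
\end{proof}

\section{Signs at square shape}\label{sec:square}

\subsection{The sign diagram}

\begin{theorem}[Square shape]\label{thm:square}
For $s>0$ and $N\ge1$, both $\Gamma_{N,0}$ and $C_0(N)-m_s$ have the sign of
$(s-1)(s-2)$.  Thus $C_0(N)$ is strictly decreasing for $s<1$ and for $s>2$,
strictly increasing for $1<s<2$, and constant for $s=1$ and for $s=2$.
\end{theorem}

\begin{proof}
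Set $\lambda=0$ in \eqref{eq:exact} and apply \eqref{eq:jensen}.  For the level
use \eqref{eq:MP} in the form
\begin{equation}\label{eq:telescope}
 C_\lambda(N)-m_s=\sum_{j\ge N}\Gamma_{j,\lambda}.\qedhere
\end{equation}
\end{proof}

\subsection{Explicit lower bounds}

\begin{corollary}[Bounds outside the convex range]\label{cor:bounds}
Let $s\in(0,1]\cup[2,\infty)$, $\lambda\ge0$ and $N\ge1$.  Then
$C_\lambda(N)\ge m_s$, and
\begin{align*}
 \Gamma_{N,\lambda}&\ge\frac{c\,m_s\lambda}{[N(N+1)]^{s+1}}
 \sum_{k=1}^N\frac{k^{2s}}{k+\lambda},\\
 \partial_\lambda\Gamma_{N,\lambda}&\ge\frac{c\,m_s}{[N(N+1)]^{s+1}}
 \sum_{k=1}^N\frac{k^{2s+1}}{(k+\lambda)^2}.
\end{align*}
All three inequalities are strict unless $s\in\{1,2\}$ and $\lambda=0$.
\end{corollary}

\begin{proof}
We have $C_\lambda(k)\ge C_0(k)\ge m_s$, with $C_\lambda(k)>m_s$ outside the
excepted case.  Insert this in \eqref{eq:main} and in \eqref{eq:exact}, where
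the $k$th bracket is at least $\lambda/(k+\lambda)$.  When $\lambda=0$, the
claim about $\Gamma_{N,0}$ is Theorem~\ref{thm:square}.
\end{proof}

For $1<s<2$ we have instead $C_\lambda(k)\ge C_0(k)\ge C_0(1)=\Gamma(s+1)>1$,
and $\frac23(s+1)k>(s-1)/(\lambda+1)$.  Hence \eqref{eq:main} strengthens both
quantitative bounds of \cite[Theorem~2.5]{Hutnik}.

\section{Critical shapes and crossings}\label{sec:critical}

\subsection{Comparison with the shifted power}

The identity $k(k+\lambda)=(k+\lambda/2)^2-\lambda^2/4$ suggests taking
$g(k)=(k+\lambda/2)^{s+1}$.  With this choice the bracket in
Lemma~\ref{lem:green} is $O(k^{-4})$ for every bounded shape.  Set
\begin{gather*}
 a_s:=\frac{s+1}2m_s,\qquad
 \beta(\lambda):=\frac{c}{12}\bigl((s-1)(s-2)-3\lambda^2\bigr),\\
 b_s:=\frac{m_s\beta(0)}{2s-1}\quad(s>1/2),\qquad
 \varepsilon_N:=N^{-2s-2}+N^{-5}\log N .
\end{gather*}

\begin{theorem}[Uniform expansions]\label{thm:expansion}
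Fix $s>0$ and $\Lambda<\infty$.  The following estimates hold for $N\ge2$ and
$0\le\lambda\le\Lambda$, with constants depending only on $s$ and $\Lambda$.
\begin{enumerate}
\item If $s<1/2$, there is a continuous function $K_s$ such that
\begin{align*}
 \Gamma_{N,\lambda}&=\frac{a_s\lambda}{N^2}+\frac{K_s(\lambda)}{N^{2s+2}}
 +O(N^{-3}),\\
 C_\lambda(N)-m_s&=\frac{a_s\lambda}{N}+\frac{K_s(\lambda)}{(2s+1)N^{2s+1}}
 +O(N^{-2}),
\end{align*}
and $K_s(0)=c\sum_{k\ge1}k^{2s}C_0(k)\bigl(\theta(1/k)-1\bigr)>0$.
\item If $s=1/2$, then
\begin{align*}
 \Gamma_{N,\lambda}&=\frac{a_s\lambda}{N^2}
 +m_s\beta(\lambda)\frac{\log N}{N^3}+O(N^{-3}),\\
 C_\lambda(N)-m_s&=\frac{a_s\lambda}{N}
 +m_s\beta(\lambda)\frac{\log N}{2N^2}+O(N^{-2}).
\end{align*}
\item If $s>1/2$, then
\begin{align*}
 \Gamma_{N,\lambda}&=\frac{a_s\lambda}{N(N+1)}+\frac{b_s}{(N+\frac12)^3}
 +O(\lambda^2N^{-3}+\varepsilon_N),\\
 C_\lambda(N)-m_s&=\frac{a_s\lambda}{N}+\frac{b_s}{2N^2}
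 +O(\lambda^2N^{-2}+N\varepsilon_N).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
\smallskip\noindent\emph{The comparison.}
Put $\nu_k=k+\lambda/2$, $g(0)=0$, and $g(k)=\nu_k^{s+1}$ for $k\ge1$.  Let
\[
 D_k:=\frac{Q_\lambda(k)}{g(k)},\qquad d_k:=D_k-D_{k+1},\qquad
 e_k:=D_k-m_s=\sum_{j\ge k}d_j ,
\]
where the last equality comes from \eqref{eq:MP}.  Lemma~\ref{lem:green} gives
\begin{equation}\label{eq:d}
 d_N=\frac{S_N}{(\nu_N\nu_{N+1})^{s+1}},\qquad S_N:=\sum_{k=1}^Nw_kD_k,
\end{equation}
with $w_k:=g(k)\Delta^2g(k)-c\,g(k)^2/(k(k+\lambda))$.  For $k\ge2$, we use
\eqref{eq:taylor} and $\theta(x)=1+\frac1{12}(s-1)(s-2)x^2+O(x^4)$ to get
\begin{equation}\label{eq:w}
 w_k=c\,\nu_k^{2s}\left(\theta(1/\nu_k)-\frac1{1-\lambda^2/(4\nu_k^2)}\right)
 =\beta(\lambda)\nu_k^{2s-2}+O(k^{2s-4}).
\end{equation}
The final estimate also holds for $k=1$, since $w_1$ is bounded.  By
Lemma~\ref{lem:shape} and \eqref{eq:MP}, $0<D_k\le C_\Lambda(k)=O(1)$.  Hence
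$S_N=O(\sum_{k\le N}k^{2s-2})$, and therefore
\begin{equation}\label{eq:crude}
 \begin{aligned}
 d_N&=O(N^{-2}),&e_N&=O(N^{-1})&&(s\le1/2),\\
 d_N&=O(N^{-3}),&e_N&=O(N^{-2})&&(s>1/2).
 \end{aligned}
\end{equation}

\smallskip\noindent\emph{The sum $S_N$.}
If $s<1/2$, the series $K_s(\lambda):=\sum_{k\ge1}w_kD_k$ converges uniformly
on $[0,\Lambda]$, so it is continuous.  It has the stated value at $0$, which
is positive by \eqref{eq:jensen}, and $S_N=K_s(\lambda)+O(N^{2s-1})$.  Thus
\[
 d_N=\frac{K_s(\lambda)}{N^{2s+2}}+O(N^{-3}),\qquad
 e_N=\frac{K_s(\lambda)}{(2s+1)N^{2s+1}}+O(N^{-2}).
\]
If $s=1/2$, then \eqref{eq:w} and \eqref{eq:crude} give
$w_kD_k=m_s\beta(\lambda)/k+O(k^{-2})$.  Thus
\[
 d_N=m_s\beta(\lambda)\frac{\log N}{N^3}+O(N^{-3}),\qquad
 e_N=m_s\beta(\lambda)\frac{\log N}{2N^2}+O(N^{-2}).
\]
If $s>1/2$, they give $w_kD_k=m_s\beta(\lambda)\nu_k^{2s-2}+O(k^{2s-4})$.
Replacing $\nu_k^{2s-2}$ by the integral of $y^{2s-2}$ over
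$|y-\nu_k|\le\frac12$ costs another $O(k^{2s-4})$.  With
$B:=m_s\beta(\lambda)/(2s-1)=b_s+O(\lambda^2)$, we obtain
\[
 S_N=B(\nu_N+\tfrac12)^{2s-1}+O(1+N^{2s-3}\log N).
\]
Now $\nu_N\nu_{N+1}=(\nu_N+\frac12)^2-\frac14$, and the same midpoint rule
gives $\sum_{j\ge N}(\nu_j+\frac12)^{-3}=\frac12\nu_N^{-2}+O(N^{-4})$.  Thus
\[
 d_N=\frac{B}{(\nu_N+\frac12)^3}+O(\varepsilon_N),\qquad
 e_N=\frac{B}{2\nu_N^2}+O(N\varepsilon_N).
\]

\smallskip\noindent\emph{Undoing the shift.}
We have $C_\lambda(N)=A_ND_N$ with $A_N=(1+\lambda/(2N))^{s+1}$.  Hence
$\Gamma_{N,\lambda}=(A_N-A_{N+1})D_{N+1}+A_Nd_N$ and
$C_\lambda(N)-m_s=m_s(A_N-1)+A_Ne_N$.  The mean value theorem yields
\begin{align*}
 \Gamma_{N,\lambda}&=\frac{a_s\lambda}{N(N+1)}+d_N
 +O\!\left(\frac{\lambda^2}{N^3}+\frac{\lambda|e_{N+1}|}{N^2}
 +\frac{\lambda|d_N|}{N}\right),\\
 C_\lambda(N)-m_s&=\frac{a_s\lambda}{N}+e_N
 +O\!\left(\frac{\lambda^2}{N^2}+\frac{\lambda|e_N|}{N}\right).
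\end{align*}
For $s\le1/2$ the errors are $O(N^{-3})$ and $O(N^{-2})$ by \eqref{eq:crude},
which proves (1) and (2).  For $s>1/2$ they are
$O(\lambda^2N^{-3}+\lambda N^{-4})$ and $O(\lambda^2N^{-2}+\lambda N^{-3})$.
Replacing $B$ by $b_s$ and $\nu_N$ by $N$ in $d_N$ and $e_N$ produces errors of
these same sizes.  Since $2\lambda/N\le\lambda^2+N^{-2}$, this proves (3).
\end{proof}

\subsection{The critical scales}

\begin{corollary}[Shrinking and fixed shapes]\label{cor:scales}
Define $r_N$ and $L_s$ by
\[
 (r_N,L_s):=
 \begin{cases}
 (N^{-2s},\,K_s(0)),&0<s<1/2,\\
 ((\log N)/N,\,1/(8\pi)),&s=1/2,\\
 (1/N,\,b_s),&s>1/2.
 \end{cases}
\]
If $\lambda_N\ge0$ and $\lambda_N/r_N\to\tau\in[0,\infty)$, then
\[
 \frac{N^2}{r_N}\Gamma_{N,\lambda_N}\to L_s+a_s\tau,\qquad
 \frac{N}{r_N}\bigl(C_{\lambda_N}(N)-m_s\bigr)
 \to\frac{L_s}{\min(2s+1,2)}+a_s\tau .
\]
For fixed $\lambda>0$, one has $\Gamma_{N,\lambda}\sim a_s\lambda/N^2$ and
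$C_\lambda(N)-m_s\sim a_s\lambda/N$.
\end{corollary}

\begin{proof}
Substitute in Theorem~\ref{thm:expansion}.  For the first assertion, note that
$\lambda_N\to0$, that $m_s\beta(0)=1/(8\pi)$ when $s=1/2$, and that
$\varepsilon_N=o(N^{-3})$ when $s>1/2$.
\end{proof}

\subsection{Crossings in every dimension}

For $1<s<2$ and $k\ge1$, put
$\rho_k:=k\bigl(1-\theta(1/k)\bigr)/\theta(1/k)$.  The $k$th bracket in
\eqref{eq:exact} has the sign of $\lambda-\rho_k$.  These thresholds are those
of \cite[Lemma~4.4]{Hutnik}, and $\rho_1$ also appears in \cite{BD}.

\begin{proposition}[Uniqueness and order of the crossings]\label{prop:cross}
Let $1<s<2$ and $N\ge1$.  On $[0,\infty)$, the functions
$\lambda\mapsto C_\lambda(N)-m_s$ and $\lambda\mapsto\Gamma_{N,\lambda}$ have
unique zeros $\lev_N$ and $\dec_N$, where they pass from negative to positive.
We have $\dec_1=\rho_1$, and $\rho_N<\dec_N<\rho_1$ for $N\ge2$.  Moreover,
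\[
 0<\lev_N<\dec_N,\qquad \dec_{N+1}<\dec_N .
\]
\end{proposition}

\begin{proof}
Here $\theta$ is strictly concave, $\theta(0)=1$, and $\theta<1$ on $(0,1]$.
So $(1-\theta(x))/x$ is positive and strictly increasing, and $\theta$ is
decreasing.  It follows that $\rho_1>\rho_2>\dots>0$.  By \eqref{eq:exact},
$\Gamma_{1,\rho_1}=0$, and $\Gamma_{N,\rho_N}<0<\Gamma_{N,\rho_1}$ for $N\ge2$.
Theorem~\ref{thm:main} now gives the unique zero $\dec_N$ and its bounds.

At $\lambda=\dec_N\ge\rho_N$, the first $N$ terms of the sum in
\eqref{eq:exact} add up to zero, and all later terms are positive.  Hence
$\Gamma_{j,\lambda}>0$ for every $j>N$.  This gives $\dec_{N+1}<\dec_N$ and, by
\eqref{eq:telescope}, $C_\lambda(N)>m_s$.  Since $C_0(N)<m_s$,
Lemma~\ref{lem:shape} gives a unique $\lev_N$, lying in $(0,\dec_N)$.
\end{proof}

\subsection{The transition to second order}

\begin{corollary}[Location of the crossings]\label{cor:second}
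Let $1<s<2$ and $T<\infty$.  Uniformly for $0\le\tau\le T$,
\begin{align*}
 N^3\Gamma_{N,\tau/N}&=b_s+a_s\tau-\frac{\frac32b_s+a_s\tau}{N}
 +O(N^3\varepsilon_N),\\
 N^2\bigl(C_{\tau/N}(N)-m_s\bigr)&=\frac{b_s}2+a_s\tau+O(N^3\varepsilon_N).
\end{align*}
With $\tau_s^*=-b_s/a_s=s(s-1)(2-s)/(6(2s-1))$, we have
\[
 \lev_N=\frac{\tau_s^*}{2N}+O(N^2\varepsilon_N),\qquad
 \dec_N=\frac{\tau_s^*}{N}-\frac{\tau_s^*}{2N^2}+O(N^2\varepsilon_N).
\]
In this range $\varepsilon_N=o(N^{-4})$.
\end{corollary}

\begin{proof}
The two expansions are Theorem~\ref{thm:expansion}(3) with $\lambda=\tau/N$.
The first shows that $\Gamma_{N,2\tau_s^*/N}>0$ for large $N$, so that
$\lev_N<\dec_N<2\tau_s^*/N$.  We may therefore take $T=2\tau_s^*$ and evaluate
each expansion at its zero.  This gives
\begin{gather*}
 N\lev_N=\tfrac12\tau_s^*+O(N^3\varepsilon_N),\\
 \Bigl(1-\frac1N\Bigr)N\dec_N=\Bigl(1-\frac3{2N}\Bigr)\tau_s^*
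 +O(N^3\varepsilon_N),
\end{gather*}
and the claim follows.
\end{proof}

\section{The half moment}\label{sec:half}

At $s=1/2$ the constants are
\[
 m_s=\frac8{3\pi},\qquad a_s=c\,m_s=\frac2\pi,\qquad
 m_s\beta(\lambda)=\frac{1-4\lambda^2}{8\pi}.
\]
With these values, Corollary~\ref{cor:bounds} gives the two lower bounds of
\cite[Section~5]{Hutnik}, and Theorem~\ref{thm:expansion}(2) gives the
bounded-shape expansion stated there.  The factor $1-4\lambda^2$ can be seen
directly in \eqref{eq:w}.  The $1$ comes from the Taylor expansion of $\theta$,
and the $4\lambda^2$ from the gap between $k(k+\lambda)$ and
$(k+\lambda/2)^2$.

\section{Conclusion}

Given \eqref{eq:rec} and \eqref{eq:MP}, the eigenvalue density plays no further
role.  Comparing two shapes bounds the logarithmic derivative of the moment on
both sides.  Comparing with $N^{s+1}$ turns those bounds into strict shape
monotonicity of the decrement, for all $s>0$, $\lambda\ge0$ and $N\ge1$.
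Comparing with $(N+\lambda/2)^{s+1}$ reduces the asymptotics for bounded shapes
to the single sum $S_N$, whose growth changes at $s=1/2$.  The argument relies
on a closed second-order recurrence in the dimension, and we make no claim
about the orthogonal or symplectic ensembles.

\end{document}
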